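# A short proof of strong consistency for a constrained single-index regression in randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cubic spline estimator of Park *et al.* (2021) for treatment-by-covariate interactions in a randomized trial, and give a short, self-contained proof that its index coefficient is strongly consistent. We assume a square-integrable response, bounded covariates with a bounded density, differentiable links with a nondegenerate interaction, and numbers of knots that diverge more slowly than $n^{1/4}/\log n$. These conditions cover every identifiable case of the original theorem. The proof uses two properties of splines: they approximate continuous functions, and their level sets consist of few intervals. For a convex covariate domain with a continuous main effect and a continuous positive density, we deduce uniform consistency of the links away from the ends of the index range. Two examples show that the original statements on uniform consistency over the whole range and on the asymptotic covariance fail as printed.

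**KEYWORDS**

level set, orthogonal projection, single-index model, strong consistency, treatment effect modifier

## 1 | INTRODUCTION

In precision medicine, the best treatment for a patient is determined by the way treatment interacts with baseline covariates (Murphy, 2003; Qian and Murphy, 2011). It is therefore useful to estimate this interaction without modeling the main effect of the covariates. Tian *et al.* (2014) did so for linear interactions and two treatments. Park *et al.* (2021) allowed several treatments, with nonparametric links on a common single index. In this paper, we give a simpler proof of their main result (their Theorem 1), the strong consistency of the estimated index coefficient.

Least squares estimators of a single index have been studied with kernels (Härdle *et al.*, 1993; Ichimura, 1993), regression splines (Wang and Yang, 2009), and smoothing splines (Kuchibhotla and Patra, 2020). The closest work is that of Wang and Yang (2009), on which Park *et al.* (2021) state that their theory relies; we have not seen the supplement to the latter paper. Wang and Yang (2009) establish a convergence rate for the spline smoother that is uniform in both its argument and the index direction. This gives much more than consistency. However, it uses fourth derivatives, third moments, a density bounded below on a ball, and a transformation of the index. Distribution-free least squares theory (Györfi *et al.*, 2002) avoids such conditions, but does so by truncating the fitted function, which changes the estimator.

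Our contribution is to remove the pointwise analysis of the smoother from the consistency proof. We treat the smoother only as an orthogonal projection of $\mathbb R^n$. No Gram matrix is inverted or bounded, and no smoothness of a conditional expectation is needed.

The ingredients have earlier sources. The orthogonality of main and interaction effects is that of Park *et al.* (2021, equation (5)). Passing from functions to their level sets is a standard device (van der Vaart and Wellner, 1996, Section 2.6), which Han (2021) applies to isotonic least squares. The dense-subspace argument follows the pattern of Riesz's proof of the mean ergodic theorem, and the final covering argument is that of Wald (1949).

## 2 | THE CONSTRAINED SINGLE-INDEX MODEL

Let $(Y_i,T_i,X_i)$ $(i=1,2,\ldots)$ be independent copies of $(Y,T,X)$, where $X\in\mathbb R^p$ and $p\ge2$. The treatment $T\in\{1,\ldots,L\}$ is assigned independently of $X$, with probabilities $\pi_t>0$. The model is

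$$
E[Y\mid X,T]=\mu(X)+f_T(\alpha_0^\top X),\qquad \sum_{t=1}^L\pi_tf_t(\alpha_0^\top X)=0\quad\text{almost surely}, \tag{1}
$$

where $\mu$ is unspecified and $\alpha_0\in\Theta=\{\alpha:\|\alpha\|=1,\ \alpha_1>0\}$. We write $F=f_T(\alpha_0^\top X)$ for the interaction term.

Let $L^2$ denote the square-integrable functions of $(Y,T,X)$. We identify $Z\in L^2$ with the vector $(Z_1,\ldots,Z_n)^\top$ of its sample values, and put $E_n[Z]=n^{-1}\sum_iZ_i$ and $\|Z\|_n^2=E_n[Z^2]$.

## 3 | ESTIMATION

### 3.1 | The cubic spline estimator as a product of projections

For a unit vector $\beta$ and $t=0,\ldots,L$, let $\mathcal S_t$ be the space of cubic splines with $d_t$ equally spaced interior knots on the range of $\beta^\top X_1,\ldots,\beta^\top X_n$. Let $P_\beta$ and $Q_\beta$ be the orthogonal projections of $\mathbb R^n$ onto

$$
\big\{(s_{T_i}(\beta^\top X_i))_{i\le n}:s_t\in\mathcal S_t,\ 1\le t\le L\big\}
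\quad\text{and}\quad
\big\{(s_0(\beta^\top X_i))_{i\le n}:s_0\in\mathcal S_0\big\},
$$

respectively. Park *et al.* (2021, equations (10)–(12)) regress $Y$ on the pooled splines, and then regress the residuals on splines within each treatment group. Their fitted values and their criterion (up to a factor $1/2$) are thus

$$
G_\beta=P_\beta(I-Q_\beta)Y,\qquad R_n(\beta)=\|Y-G_\beta\|_n^2. \tag{2}
$$

Their estimator minimizes $R_n$ over $\Theta$. More generally, we let $\widehat\alpha\in\Theta$ be any sequence satisfying

$$
R_n(\widehat\alpha)\le R_n(\alpha_0)+o(1)\quad\text{almost surely}. \tag{3}
$$

The estimated links $\widehat f_t\in\mathcal S_t$ are the second-stage fits at $\beta=\widehat\alpha$. If a design matrix is singular, any least squares solution may be taken.

### 3.2 | Consistency of the estimator

We use the following conditions.

**Assumption 1.** *$E[Y^2]<\infty$.*

**Assumption 2.** *The functions $f_t$ are differentiable, and $\Pr\{\dot f_T(\alpha_0^\top X)\ne0\}>0$.*

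**Assumption 3.** *$X$ has a bounded density $\rho$, and $\|X\|\le c$ for some constant $c$.*

**Assumption 4.** *Almost surely, $d_t\to\infty$ and $d_t=o(n^{1/4}/\log n)$ $(t=0,\ldots,L)$.*

Denote the five assumptions of Park *et al.* (2021) by P1–P5. They require a bounded conditional variance (P1), four continuous derivatives of $\mu$ and $f_t$ (P3), and a smooth density bounded above and below on a bounded domain (P4). These give Assumptions 1 and 3. Condition P5 is $n_t^{1/6}\ll d_t\ll n_t^{1/5}(\log n_t)^{-2/5}$, where $n_t$ is the size of group $t$ and $n_0=n$. It gives Assumption 4, since $n_t/n\to\pi_t$ almost surely for $t\ge1$.

Assumption 2 replaces P2, the local convexity of $E[(Y-f_T(\alpha^\top X))^2]$ at $\alpha_0$. If Assumption 2 fails under P3 and P4, every $f_t$ is constant on the range of the index. The law of the data then does not involve $\alpha_0$, and no estimator can recover it. Condition P2 must therefore be read as excluding this case, as the positive definite Hessian in Assumption A1 of Wang and Yang (2009) does. With that necessary reading, the following result contains Theorem 1 of Park *et al.* (2021).

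**Theorem 1.** *Under model (1) and Assumptions 1–4, every sequence satisfying (3) has, almost surely,*

$$
\widehat\alpha\to\alpha_0
\qquad\text{and}\qquad
n^{-1}\sum_{i=1}^n\big\{\widehat f_{T_i}(\widehat\alpha^\top X_i)-f_{T_i}(\alpha_0^\top X_i)\big\}^2\to0 .
$$

**Corollary 1.** *Suppose in addition that the support $\mathcal X$ of $X$ is convex, that $\mu$ and $\rho$ are continuous on $\mathcal X$, and that $\rho>0$ on $\mathcal X$.*

*(a) For every compact interval $K$ in the interior of $\alpha_0^\top\mathcal X$,*

$$
\sup_{u\in K}|\widehat f_t(u)-f_t(u)|\to0\quad\text{almost surely}\quad(t=1,\ldots,L). \tag{4}
$$

*(b) Let $\mathcal X=\{x:\|x\|\le c\}$, and let $\Phi$ be the distribution function of one coordinate of the uniform law on $\mathcal X$. Suppose that, as in Wang and Yang (2009), the splines are instead taken in the variable $\Phi(\beta^\top X)$, with equally spaced knots on $[0,1]$. Then Theorem 1 still holds, and (4) holds with $K=[-c,c]$.*

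Theorem 1 is proved in Sections A.1–A.3 of the Supporting Information below, and Corollary 1 in Section A.4. The main step shows that, for $\beta$ near a fixed $\alpha$, the projections $P_\beta$ and $Q_\beta$ act like conditional expectations given $(\alpha^\top X,T)$ and $\alpha^\top X$. All four maps are contractions, so it suffices to check this on continuous functions of the conditioning variables and on bounded variables with conditional mean zero.

### 3.3 | Two illustrations of the limits of the theory

The following examples concern the two other asymptotic statements of Park *et al.* (2021), for the estimator of Section 3.1. They are not used in our proofs. In both, $L=2$, $\pi_1=\pi_2=1/2$, the knots satisfy P5, and

$$
Y=(-1)^T\alpha_0^\top X+\epsilon,
$$

with independent standard normal $\epsilon$. The covariate is uniform on a centered parallelepiped, so P1–P5 and Assumptions 1–4 all hold.

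**Example 1.** Their Corollary 1 asserts (4) on the whole index range. Let $X$ be uniform on $[-1,1]^6$, let $\alpha_0=6^{-1/2}(1,\ldots,1)^\top$, and put $D_i=\sum_{j=1}^6(1-X_{ij})$. Then $\Pr(D_i\le r)=r^6/(2^6\,6!)$ for $0\le r\le2$. Consider the event that one observation $i\le n$ has $D_i\le n^{-1/6}$ and all others have $D_k>3n^{-1/6}$. Its probability has a positive limit, so with positive probability it occurs for infinitely many $n$.

By Theorem 1, all coordinates of $\widehat\alpha$ eventually lie in $[0.3,0.5]$. On the event, $\widehat\alpha^\top X_i$ then exceeds every other index value by at least $0.4n^{-1/6}$, which by P5 eventually exceeds every knot spacing. Observation $i$ is thus alone in the support of the last B-spline of each space. Hence the $i$th coordinate vector $e_i$ lies in the ranges of both projections, and

$$
\widehat f_{T_i}(\widehat\alpha^\top X_i)=e_i^\top P_{\widehat\alpha}(I-Q_{\widehat\alpha})Y=e_i^\top(I-Q_{\widehat\alpha})Y=0 .
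$$

Along these $n$, however, $|f_{T_i}(\widehat\alpha^\top X_i)|\to\sqrt6$. Uniform consistency on the whole range therefore fails.

**Example 2.** Their Theorem 2 asserts that $n^{1/2}(\widehat\alpha-\alpha_0)$ is asymptotically normal, with the covariance obtained when the links are known. Take $p=2$ and $\alpha_0=(1,0)^\top$, and write $\widehat\alpha\propto(1,\widehat\phi)^\top$. In their notation $J_0=(0,1)^\top$ and $A_0=\Sigma_0=E[X_2^2]$, where $X_2$ is the second covariate. The assertion is then $n^{1/2}\widehat\phi\to\mathcal N(0,1/E[X_2^2])$.

For $(X_1,X_2)$ uniform on $[-1,1]^2$, this variance is $3$. For the estimator $\widehat\phi'$ computed from the same data with covariates $(X_1,X_1+X_2)$, it is $3/2$. But rescaling the index leaves (2) unchanged, and

$$
X_1+\phi'(X_1+X_2)=(1+\phi')\Big(X_1+\frac{\phi'}{1+\phi'}X_2\Big).
$$

The minimizers of both problems tend to zero by Theorem 1, so they eventually correspond through $\widehat\phi=\widehat\phi'/(1+\widehat\phi')$. Thus $n^{1/2}\widehat\phi$ and $n^{1/2}\widehat\phi'$ cannot have different limit laws, and the assertion fails for at least one of the two designs.

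## 4 | DISCUSSION

Consistency of the index does not depend on the smoothness of the main effect, on a lower bound for the density, or on the pooled and treatment-specific splines sharing their knots. The argument does use randomization, and it does not cover discrete covariates. It concerns estimators satisfying (3), and does not show that a particular iterative algorithm finds one.

We make no claim of asymptotic normality. The covariance formulas of Härdle *et al.* (1993) and Ichimura (1993) involve $X-E[X\mid\alpha_0^\top X]$ in place of $X$, which removes the contradiction in Example 2. A corresponding result for the constrained estimator would require a separate analysis.

## REFERENCES

de Boor, C. (2001) *A Practical Guide to Splines*. New York: Springer.

Demko, S. (1977) Inverses of band matrices and local convergence of spline projections. *SIAM Journal on Numerical Analysis*, 14, 616–619.

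Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002) *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer.

Han, Q. (2021) Set structured global empirical risk minimizers are rate optimal in general dimensions. *The Annals of Statistics*, 49, 2642–2671.

Härdle, W., Hall, P. and Ichimura, H. (1993) Optimal smoothing in single-index models. *The Annals of Statistics*, 21, 157–178.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Ichimura, H. (1993) Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58, 71–120.

Kuchibhotla, A.K. and Patra, R.K. (2020) Efficient estimation in single index models through smoothing splines. *Bernoulli*, 26, 1587–1618.

Murphy, S.A. (2003) Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society: Series B*, 65, 331–355.

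Park, H., Petkova, E., Tarpey, T. and Ogden, R.T. (2021) A constrained single-index regression for estimating interactions between a treatment and covariates. *Biometrics*, 77, 506–518.

Qian, M. and Murphy, S.A. (2011) Performance guarantees for individualized treatment rules. *The Annals of Statistics*, 39, 1180–1210.

Tian, L., Alizadeh, A., Gentles, A. and Tibshirani, R. (2014) A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association*, 109, 1517–1532.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20, 595–601.

Wang, L. and Yang, L. (2009) Spline estimation of single-index models. *Statistica Sinica*, 19, 765–783. Our description follows the preprint version, arXiv:0704.0302.

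## SUPPORTING INFORMATION

### A.1 | A uniform law for slabs

A *slab* is a set $H=\{x:\beta^\top x\in I\}$, with $\beta$ a unit vector and $I$ an interval. Define

$$
\Delta_n(W)=\sup_{H\text{ a slab}}\big|(E_n-E)[W1_H(X)]\big|.
$$

**Lemma 1.** *Under Assumption 3, each $W\in L^2$ has $\Delta_n(W)=O(n^{-1/4}\log n)$ almost surely.*

*Proof.* We may assume $W\ge0$. Let $\mathcal H_n$ consist of the empty set and the closed slabs with direction in a minimal $1/n$-net of the sphere and endpoints in $n^{-1}\mathbb Z\cap[-2c-1,2c+1]$. This family has $O(n^{p+1})$ members.

Moving $\beta$ to the net changes $\beta^\top X$ by at most $c/n$. Hence, within the ball $\|x\|\le c$, every slab lies between two members of $\mathcal H_n$ whose difference is covered by two slabs of width $O(1/n)$. That difference has probability $O(1/n)$, since $\rho$ is bounded. By the Cauchy–Schwarz inequality, restricting the supremum to $\mathcal H_n$ therefore costs $O(n^{-1/2})$.

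Replacing $W$ by $\min(W,n^{1/4})$ costs at most $n^{-1/4}(E_n[W^2]+E[W^2])$, which is $O(n^{-1/4})$ almost surely. By the inequality of Hoeffding (1963), an average of $n$ independent variables in $[0,n^{1/4}]$ deviates from its mean by more than $n^{-1/4}\log n$ with probability at most $2e^{-2(\log n)^2}$. A union bound over $\mathcal H_n$ and the Borel–Cantelli lemma finish the proof. ∎

### A.2 | Spline projections and conditional expectations

Fix a unit vector $\alpha$, and put $U=\alpha^\top X$. For random vectors $V_\beta\in\mathbb R^n$ and $V\in L^2$, write $V_\beta\rightsquigarrow V$ if for every $\eta>0$ there is a nonrandom $\delta>0$ such that

$$
\limsup_{n\to\infty}\ \sup_{\|\beta-\alpha\|<\delta}\|V_\beta-V\|_n\le\eta\quad\text{almost surely}.
$$

**Lemma 2.** *Under Assumptions 3 and 4, each $Z\in L^2$ satisfies*

$$
P_\beta Z\rightsquigarrow E[Z\mid U,T]\qquad\text{and}\qquad Q_\beta Z\rightsquigarrow E[Z\mid U].
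$$

*Proof.* We prove the first claim. The second has the same proof, with all observations in one group.

The variables $Z$ that satisfy the claim form a linear subspace of $L^2$. It is closed. Indeed, replacing $Z$ by $Z'$ changes $\|P_\beta Z-E[Z\mid U,T]\|_n$, for every $\beta$, by at most

$$
\|Z-Z'\|_n+\big\|E[Z-Z'\mid U,T]\big\|_n,
$$

and by the strong law this has a limit no larger than $2\|Z-Z'\|_{L^2}$.

Bounded variables are dense in $L^2$, and each is the sum of a function of $(U,T)$ and a bounded variable with conditional mean zero. Continuous functions of $(U,T)$ are dense among the square-integrable ones. It therefore suffices to treat two cases.

*Case 1: $Z=\psi_T(U)$, with each $\psi_t$ continuous on $[-c,c]$.* Let $\omega$ be a common modulus of continuity. The B-splines $B_j$ of $\mathcal S_t$ are nonnegative, sum to one, and have supports of length at most $8c/d_t$ (de Boor, 2001). Choose $\xi_j$ in the support of $B_j$, and set

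$$
q_t=\sum_j\psi_t(\xi_j)B_j. \tag{A.1}
$$

Then $|q_t(\beta^\top X_i)-\psi_t(U_i)|\le\omega(8c/d_t+c\|\beta-\alpha\|)$ for all $i\le n$. Since $P_\beta Z$ is at least as close to $Z$ as $q_T(\beta^\top X)$ is, $P_\beta Z\rightsquigarrow Z$.

*Case 2: $|Z|\le1$ and $E[Z\mid U,T]=0$.* Put $W_t=Z1_{(T=t)}$ and $w_t(x)=E[W_t\mid X=x]\rho(x)$. Then $\int w_t(x)1_A(\alpha^\top x)\,dx=0$ for every Borel set $A$. For $\beta$ near $\alpha$, let $O_\beta$ be the rotation in the plane of $\alpha$ and $\beta$ that takes $\alpha$ to $\beta$, with $O_\alpha$ the identity. A change of variables gives

$$
\big|E[W_t1_A(\beta^\top X)]\big|
=\Big|\int\{w_t(O_\beta x)-w_t(x)\}1_A(\alpha^\top x)\,dx\Big|
\le\|w_t\circ O_\beta-w_t\|_{L^1}. \tag{A.2}
$$

The right side tends to zero as $\beta\to\alpha$. This is clear for continuous functions of compact support, and extends to all of $L^1(\mathbb R^p)$ by density.

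Let $S=P_\beta Z$. A cubic exceeds a given level on at most two intervals, so a member of $\mathcal S_t$ does so on at most $2(d_t+1)$ disjoint intervals. As (A.2) holds for all $A$, it follows that, for every $y>0$,

$$
\big|E_n[Z1_{(\pm S>y)}]\big|\le\gamma:=\sum_{t=1}^L\big\{2(d_t+1)\Delta_n(W_t)+\|w_t\circ O_\beta-w_t\|_{L^1}\big\}.
$$

Also $E_n[1_{(|S|>y)}]\le y^{-2}$, because $\|S\|_n\le\|Z\|_n\le1$. Since $S$ is an orthogonal projection of $Z$,

$$
\|S\|_n^2=E_n[ZS]
=\int_0^\infty E_n\big[Z\{1_{(S>y)}-1_{(-S>y)}\}\big]\,dy
\le\int_0^\infty\min(2\gamma,y^{-2})\,dy=\sqrt{8\gamma}.
$$

In $\gamma$, the terms $(d_t+1)\Delta_n(W_t)$ do not depend on $\beta$, and tend to zero almost surely by Lemma 1 and Assumption 4. The other terms are nonrandom and tend to zero as $\beta\to\alpha$. Hence $P_\beta Z\rightsquigarrow0$. ∎

### A.3 | Proof of Theorem 1

Fix $\alpha$ in the closure $\overline\Theta$, and put $U=\alpha^\top X$ and $U_0=\alpha_0^\top X$. Since $P_\beta$ is a contraction,

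$$
\big\|G_\beta-P_\beta(Y-E[Y\mid U])\big\|_n\le\big\|Q_\beta Y-E[Y\mid U]\big\|_n .
$$

Two applications of Lemma 2 now give

$$
G_\beta\rightsquigarrow F_\alpha:=E[Y\mid U,T]-E[Y\mid U]. \tag{A.3}
$$

By (1) and the independence of $T$ and $X$, we have $F_\alpha=g_T(U)$, where $g_t(U)=E[f_t(U_0)\mid U]$. In particular, $F_{\alpha_0}=F$ and $E[F_\alpha\mid X]=E[F\mid X]=0$. Thus $E[(Y-F)(F-F_\alpha)]=E[\mu(X)(F-F_\alpha)]=0$, and

$$
R(\alpha):=E[(Y-F_\alpha)^2]=R(\alpha_0)+E[(F-F_\alpha)^2]. \tag{A.4}
$$

Suppose $\alpha\ne\alpha_0$. As $-\alpha_0\notin\overline\Theta$, the two vectors are linearly independent, so $(U_0,U)$ has a joint density. For each $t$ and $v$, the set $\{u:f_t(u)=g_t(v),\ \dot f_t(u)\ne0\}$ consists of isolated points and is therefore countable. Fubini's theorem gives $\Pr\{F=F_\alpha,\ \dot f_T(U_0)\ne0\}=0$. By Assumption 2 and (A.4), $R(\alpha)>R(\alpha_0)$.

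By (A.3), the triangle inequality, and the strong law, $R_n(\alpha_0)\to R(\alpha_0)$ almost surely. For the same reasons, each $\alpha\in\overline\Theta\setminus\{\alpha_0\}$ has a nonrandom neighborhood $N$ with

$$
\liminf_{n\to\infty}\ \inf_{\beta\in N}R_n(\beta)>R(\alpha_0)\quad\text{almost surely}.
$$

By (3), almost surely $\widehat\alpha$ eventually avoids $N$. For each positive integer $k$, finitely many such neighborhoods cover the compact set $\{\alpha\in\overline\Theta:\|\alpha-\alpha_0\|\ge1/k\}$. Hence $\widehat\alpha\to\alpha_0$ almost surely. Finally, (A.3) at $\alpha=\alpha_0$ gives $\|G_{\widehat\alpha}-F\|_n\to0$ almost surely. ∎

### A.4 | Proof of Corollary 1

(a) All limits below hold almost surely. Put $\widehat U=\widehat\alpha^\top X$, $1_t=1_{(T=t)}$, $1_0=1$, and $\pi_0=1$. Choose a compact interval $K'$ in the interior of $\alpha_0^\top\mathcal X$ whose interior contains $K$. By Theorem 1, the sample range of $\widehat U$ eventually contains $K'$.

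Let $\rho_\beta$ be the density of $\beta^\top X$, and put $m_{t,\beta}(u)=E[1_tY\mid\beta^\top X=u]/\pi_t$. Both $\rho_\beta(u)$ and $\rho_\beta(u)m_{t,\beta}(u)$ are integrals of continuous functions over the slice $\mathcal X\cap\{\beta^\top x=u\}$. A hyperplane through the interior of a convex body meets its boundary in a set of $(p-1)$-dimensional measure zero. By dominated convergence, both integrals are therefore jointly continuous for $u\in K'$ and $\beta$ near $\alpha_0$, and $\rho_\beta$ is positive there. Write $m_t=m_{t,\alpha_0}$, so that $m_t=m_0+f_t$ for $t\ge1$.

Let $\widehat m$ be the pooled spline fit. Let $q_0$ be the approximation (A.1) to $m_0$, extended continuously beyond $K'$, and let $q_t$ be the approximation to $f_t$. Set

$$
(s,v)=(\widehat m-q_0,\ q_0)\quad(t=0),\qquad (s,v)=(\widehat f_t-q_t,\ \widehat m+q_t)\quad(t\ge1).
$$

In each case, $s=\sum_j\theta_jB_j$ is a least squares fit to $Y-v(\widehat U)$ on the observations with $1_t=1$, and $\|1_ts(\widehat U)\|_n\le\|Y\|_n+\sup|q_t|=O(1)$.

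We claim that if $v\to m_t$ uniformly on $K'$, then $s\to0$ uniformly on $K$. For $t=0$ the hypothesis holds, so the claim gives $\widehat m\to m_0$ uniformly on every compact interior interval. This supplies the hypothesis for $t\ge1$, and the claim then gives (4).

To prove the claim, let $h\asymp1/d_t$ be the knot spacing, and let $\mathcal J$ index the B-splines supported in $K'$. Suppose $b$ takes values in $[0,1]$ and has a bounded number of polynomial pieces of degree at most six. Writing $b=\int_0^11_{(b>y)}\,dy$ and using Lemma 1, we obtain, uniformly in $b$ and $\beta$,

$$
(E_n-E)[Wb(\beta^\top X)]=O(\Delta_n(W))=o(h),\qquad W\in\{1_t,\ 1_tY\}. \tag{A.5}
$$

This has two consequences. First, on the support of $B_j$, both $v$ and $m_{t,\widehat\alpha}$ equal $m_t(\xi_j)+o(1)$, uniformly in $j\in\mathcal J$. Hence, uniformly in $j\in\mathcal J$,

$$
r_j:=h^{-1}E_n\big[1_t\{Y-v(\widehat U)\}B_j(\widehat U)\big]\to0 .
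$$

Second, the four B-splines that are nonzero on a knot interval $I\subset K'$ form a basis of the cubics on $I$. After rescaling $I$ to unit length, only finitely many such bases occur. By (A.5) and the bounds on $\rho_{\widehat\alpha}$, the $4\times4$ matrices $h^{-1}E_n[1_t(1_IB_jB_k)(\widehat U)]$ eventually have eigenvalues bounded away from zero and infinity, uniformly in $I$. It follows that $\theta_k=O(h^{-1/2})$ whenever $B_k$ is nonzero on such an interval. Summing over $I$ also shows that the matrix

$$
\Gamma=\big(h^{-1}E_n[1_t(B_jB_k)(\widehat U)]\big)_{j,k\in\mathcal J}
$$

eventually has its eigenvalues in a fixed interval $[\lambda,\Lambda]$ with $0<\lambda<\Lambda$.

We next use the geometric decay of inverses of band matrices (Demko, 1977). Since $\Gamma_{jk}=0$ for $|j-k|>3$, the series $\Gamma^{-1}=\Lambda^{-1}\sum_{\ell\ge0}(\mathrm{Id}-\Gamma/\Lambda)^\ell$ gives

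$$
|(\Gamma^{-1})_{jk}|\le\lambda^{-1}(1-\lambda/\Lambda)^{|j-k|/3}.
$$

The normal equations indexed by $\mathcal J$ read $\Gamma\theta_{\mathcal J}=r-z$, where $z$ collects the terms with $k\notin\mathcal J$. Only the first three and last three entries of $z$ can be nonzero, and they are $O(h^{-1/2})$. If the support of $B_j$ meets $K$, then $j$ is at least a constant multiple of $1/h$ away from those entries. Uniformly over such $j$, for some $\kappa>0$,

$$
|\theta_j|=O\Big(\max_{k\in\mathcal J}|r_k|+h^{-1/2}e^{-\kappa/h}\Big)\to0 .
$$

The B-splines are nonnegative and sum to one, so the claim follows.

(b) The map $\Phi:[-c,c]\to[0,1]$ is an increasing homeomorphism. It preserves both the number of intervals in a level set and the uniform approximation of continuous functions, so Lemma 2 and Theorem 1 hold as before.

The density of $\Phi(\beta^\top X)$ at $\Phi(u)$ is the volume of $\mathcal X$ times the average of $\rho$ over the slice $\mathcal X\cap\{\beta^\top x=u\}$. Likewise, $m_{t,\beta}(u)$ is a ratio of slice averages of continuous functions. The slices are balls with center $u\beta$ and radius $(c^2-u^2)^{1/2}$. These averages are therefore jointly continuous up to $u=\pm c$, and the density stays positive. The argument of (a) now applies in the transformed variable with $K=K'=[0,1]$. Here $\mathcal J$ contains every index, so $z=0$. ∎
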